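\documentclass[11pt,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\CC}{\textnormal{\textsf{CONGESTED-CLIQUE}}}
\newcommand{\CONGEST}{\textnormal{\textsf{CONGEST}}}
\newcommand{\LOCAL}{\textnormal{\textsf{LOCAL}}}
\newcommand{\Greedy}{\textnormal{\textsc{Greedy}}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Randomized MIS in the Congested Clique Model in $\Order(\log\log\Delta)$ Rounds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that a maximal independent set (MIS) of an $n$-vertex graph of maximum degree $\Delta$ can be computed with high probability in $\Order(\log\log\Delta)$ rounds in the congested clique model. The theorem is due to [Konrad, 2018] and [Ghaffari et al., PODC '18]. Their algorithms simulate the random order Greedy algorithm until all degrees are poly-logarithmic, and then hand over to a separate MIS algorithm for low-degree graphs.

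We show that no second algorithm is needed. One potential function argument, which bounds the number of residual edges instead of the residual degrees, allows Greedy to be simulated to its end. The proof invokes no earlier MIS result, routing theorem or concentration inequality, and the failure probability is $e^{-\Omega(n^{1/4})}$.
\end{abstract}

\section{Introduction}

\mypara{The \CC{} Model}
In distributed graph algorithms, each vertex of an $n$-vertex input graph $G=(V,E)$ is a processor with a unique ID of $\Order(\log n)$ bits, and at the start it knows only its incident edges. The processors communicate in synchronous rounds. Local computation is free, and the cost of an algorithm is its number of rounds. In the \LOCAL{} and \CONGEST{} models \cite{p00}, messages travel along the edges of $G$. In the \CC{} model \cite{lppp05}, which we study here, each vertex may send a separate message of $\Order(\log n)$ bits to every other vertex in each round. The maximal independent set (MIS) problem is solved once every vertex knows whether it belongs to the output set.

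Konrad \cite{k18} and Ghaffari, Gouleakis, Konrad, Mitrovi\'c and Rubinfeld \cite{ggkmr18} showed that $\Order(\log\log\Delta)$ rounds suffice with high probability, where $\Delta$ is the maximum degree of $G$. Their algorithms have two stages. The first simulates the sequential \Greedy{} algorithm on a random vertex order until the remaining graph has poly-logarithmic degree. The second is an algorithm of Ghaffari \cite{g17}, which brings in a different MIS procedure based on \cite{g16}, its simulation on locally collected neighborhoods, and a shattering analysis of the vertices that it leaves undecided.

\mypara{Result}
We prove the same theorem with \Greedy{} alone.

\begin{theorem}[Main Result]\label{thm:main}
There is a randomized \CC{} algorithm that, on every $n$-vertex graph $G$ of maximum degree $\Delta$, always stops within $\Order(\log\log\Delta)$ rounds, and outputs a maximal independent set of $G$ with probability at least $1-e^{-\frac32 n^{1/4}}\ge 1-\frac1n$.
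\end{theorem}

For $\Delta<4$ the round bound is to be read as $\Order(1)$. When the algorithm succeeds, its output is exactly the \Greedy{} MIS of the random order that it drew. When it fails, all vertices know this.

\mypara{Techniques}
As in \cite{acgmw15,k18,ggkmr18}, we cut the random order into blocks of rapidly growing length. To advance \Greedy{} from position $s$ to position $t$, it is enough to know the edges among those of the first $t$ vertices that are still uncovered, that is, neither selected nor adjacent to a selected vertex. If there are $\Order(n)$ such edges, everybody can learn them in $\Order(1)$ rounds.

We count these edges directly. Suppose that $m_i$ of them are left after $i$ iterations. A selected vertex covers all its neighbors, so the next iteration covers at least $2m_i/t$ of the first $t$ vertices in expectation. There are only $t$ vertices to cover and $m_i$ never grows, so $\Exp[m_s]\le t^2/(2s)$. We can therefore move from $s$ to $t=\Theta(\sqrt{ns})$. Each such move takes a square root of the ratio $n/s$, and so $\Order(\log\log\Delta)$ moves lead from $s=n/\Delta$ to the end of the order.

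To turn the expectation into a tail bound, we credit an iteration with at most $T=\Theta(\sqrt n)$ covered vertices. The cap does no harm: in a graph with at least $T^2$ edges, the degrees capped at $T$ still sum to at least $T^2$. An exponential potential then gives the bound that we need (\textbf{Lemma~\ref{lem:sparsity}}). Apart from a union bound over the blocks, this lemma is the only probabilistic step of the proof.

\mypara{The Residual Sparsity Property of \Greedy}
The earlier proofs use the fact that, after $s$ iterations, the uncovered vertices induce a graph of maximum degree $\Order(\frac ns\log n)$ with high probability. Bounds of this kind go back to Blelloch, Fineman and Shun \cite{bfs12} and to Ahn, Cormode, Guha, McGregor and Wirth \cite{acgmw15}. The streaming algorithm of Ahn et al.\ is the closest relative of ours. It runs the greedy process to its end in $\Order(\log\log n)$ passes, storing $n\cdot\mathrm{polylog}\, n$ edges per pass. We take from it the square-root schedule and the idea of measuring sparsity inside a prefix of the order (see also \cite[Lemma~2]{dmp22}).

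Because of its factor $\log n$, the degree bound stops giving progress at poly-logarithmic degrees when a block may contain only $\Order(n)$ edges. This is the reason for the second stage in \cite{k18,ggkmr18}. Lemma~\ref{lem:sparsity} has no such factor. It replaces three parts of those proofs at once: the degree bound, the Chernoff argument for the size of a block, and the whole second stage. We have not seen this tail bound elsewhere, but its ingredients are familiar. Relating the number of newly covered vertices to the average degree is standard (see, e.g., \cite{m26}), capped degrees are counted much as in the Erd\H{o}s--Gallai inequalities \cite{eg60}, and exponential potentials underlie the usual proofs of Chernoff bounds.

\mypara{Further Related Work}
The classical MIS algorithms of Luby \cite{l86} and of Alon, Babai and Itai \cite{abi86} take $\Order(\log n)$ rounds. In the \CC{} model, Censor-Hillel, Even, Flin and Halld\'orsson \cite{cefh25} refined the $\Order(\log\log\Delta)$ bound. For instance, they need only $\Order(1)$ rounds when the average degree is $2^{\Order(\sqrt{\log n})}$. Their algorithm also ends by simulating a \LOCAL{} algorithm on a low-degree graph, and we do not recover their refinements. Assadi, Konrad, Naidu and Sundaresan \cite{akns24} proved that semi-streaming algorithms for MIS require $\Omega(\log\log n)$ passes.

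\mypara{Outline}
Section~\ref{sec:prelim} fixes notation and proves two elementary facts. Section~\ref{sec:greedy} bounds the number of residual edges of \Greedy{}. Section~\ref{sec:alg} contains the distributed algorithm and the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected. The vertex and edge sets of a graph $H$ are $V(H)$ and $E(H)$, and $\deg_H(v)$ is the degree of $v$ in $H$. For $W\subseteq V$, we write $G[W]$ for the induced subgraph and $\Gamma_G[W]$ for $W$ together with all its neighbors. The logarithm $\log$ is binary. From now on, $\Delta$ denotes the larger of $4$ and the maximum degree of $G$, so that $\log\log\Delta\ge1$.

\mypara{Independent Sets}
A set $I\subseteq V$ is \emph{independent} if $G[I]$ has no edge. The vertices of $\Gamma_G[I]$ are \emph{covered} by $I$, and the others are \emph{uncovered}. An independent set is \emph{maximal} if it covers all of $V$.

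\mypara{Routing}
A vertex \emph{broadcasts} a message by sending it to all vertices. Earlier proofs collect subgraphs with Lenzen's routing theorem \cite{l13}. For our purpose, the following folklore load balancing is enough.

\begin{lemma}\label{lem:routing}
Suppose that all vertices know an ordering $v_1,\dots,v_n$ of $V$ and an integer $b\ge1$, and that each vertex knows whether it belongs to a set $W\subseteq V$. Within $b+3$ rounds, all vertices can learn the number $m$ of edges of $G[W]$ and, if $m\le bn$, the graph $G[W]$ itself.
\end{lemma}
\begin{proof}
First, every vertex broadcasts whether it is in $W$. Let each edge of $G[W]$ be owned by its earlier endpoint. Second, every vertex broadcasts how many edges it owns, which reveals $m$. Suppose that $m\le bn$. Number the edges $0,\dots,m-1$, starting with those owned by $v_1$, then those owned by $v_2$, and so on. Each owner can compute its numbers from the broadcast counts. In the third round, edge number $\ell$ is sent to $v_{1+(\ell \bmod n)}$. One round suffices, since each owner has fewer than $n$ edges, with consecutive numbers, and these go to distinct recipients. Every vertex receives at most $b$ edges and broadcasts them in $b$ further rounds. \qed
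\end{proof}

\mypara{Capped Degrees}
We will also use the following counting fact.

\begin{lemma}\label{lem:cap}
Let $T>0$. If a graph $H$ has at least $T^2$ edges, then $\sum_{v\in V(H)}\min\{\deg_H(v),T\}\ge T^2$.
\end{lemma}
\begin{proof}
Let $h$ be the number of vertices of degree greater than $T$. They contribute $hT$ to the sum, so we are done if $h\ge T$. Otherwise, $hT\ge h^2$ is at least the number of edges among these $h$ vertices. Every other edge has an endpoint that contributes its full degree. Hence the sum is at least $|E(H)|\ge T^2$. \qed
\end{proof}

\section{Residual Edges of the Sequential Random Order Greedy Algorithm}\label{sec:greedy}

Algorithm~1 states \Greedy{}. It selects only uncovered vertices, and $v_i$ is covered after iteration $i$. Its output is therefore a maximal independent set.

\begin{figure}[!ht]
\normalsize
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} a graph $G=(V,E)$ on $n$ vertices
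\begin{enumerate}
\item Draw an ordering $v_1,\dots,v_n$ of $V$ uniformly at random and set $I\gets\emptyset$.
\item \textbf{for} $i\gets1,\dots,n$ \textbf{do}: \textbf{if} $v_i\notin\Gamma_G[I]$ \textbf{then} add $v_i$ to $I$.
\item Output $I$.
\end{enumerate}
}}
\begin{center}
\textbf{Algorithm 1.} Sequential \Greedy{} on a random order.
\end{center}
\end{figure}

Let $I_s$ be the set $I$ after $s$ iterations, with $I_0=\emptyset$. For $0\le s\le t\le n$, let
\[
G_{s,t}:=G\big[\{v_1,\dots,v_t\}\setminus\Gamma_G[I_s]\big].
\]
All vertices of $G_{s,t}$ lie in $\{v_{s+1},\dots,v_t\}$. For $s<i\le t$, the vertex $v_i$ is selected if and only if it belongs to $G_{s,t}$ and none of its earlier neighbors in $G_{s,t}$ is selected. Thus
\begin{equation}\label{eqn:block}
I_t=I_s\cup\Greedy(G_{s,t}),
\end{equation}
where $\Greedy(H)$ is the set selected on a subgraph $H$ in the order inherited from $v_1,\dots,v_n$.

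\begin{lemma}\label{lem:sparsity}
For all integers $1\le s\le t\le n$ and every real $T>0$,
\[
\Pr\left[\,|E(G_{s,t})|\ge T^2\,\right]\le\exp\left(\frac tT-\frac{sT}{2t}\right).
\]
\end{lemma}
\begin{proof}
We condition throughout on the set $P=\{v_1,\dots,v_t\}$, whose order remains uniformly random. For $0\le i\le s$, write $H_i:=G_{i,t}$, a graph determined by $v_1,\dots,v_i$, and define
\[
\Phi_i:=\begin{cases}
e^{|V(H_i)|/T} & \text{if } |E(H_i)|\ge T^2,\\
0 & \text{otherwise.}
\end{cases}
\]
Since $H_{i+1}$ is a subgraph of $H_i$, we always have $\Phi_{i+1}\le\Phi_i$. We claim that, for $0\le i<s$,
\begin{equation}\label{eqn:drift}
\Exp\left[\Phi_{i+1}\mid v_1,\dots,v_i\right]\le e^{-T/(2t)}\,\Phi_i .
\end{equation}

Fix $v_1,\dots,v_i$. The claim is clear if $\Phi_i=0$, so let $H_i$ have at least $T^2$ edges. For $v\in V(H_i)$, put $x_v:=\min\{\deg_{H_i}(v),T\}/T\in[0,1]$. Lemma~\ref{lem:cap} gives $\sum_v x_v\ge T$.

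The next vertex $v_{i+1}$ is uniform in $P\setminus\{v_1,\dots,v_i\}$, and this set contains $V(H_i)$. So each $v\in V(H_i)$ comes next with probability at least $1/t$. If it does, then it is selected and all its neighbors in $H_i$ become covered, so that
\[
\Phi_{i+1}\le e^{-x_v}\,\Phi_i\le\left(1-\frac{x_v}{2}\right)\Phi_i .
\]
Here we used $e^{-x}\le1-x/2$ for $x\in[0,1]$. As no choice of $v_{i+1}$ increases the potential, its expected decrease is at least
\[
\sum_{v\in V(H_i)}\frac1t\cdot\frac{x_v}{2}\,\Phi_i\ \ge\ \frac{T}{2t}\,\Phi_i .
\]
Together with $1-y\le e^{-y}$, this proves Inequality~\ref{eqn:drift}.

Since $\Phi_0\le e^{t/T}$, we obtain $\Exp[\Phi_s]\le e^{t/T-sT/(2t)}$. Finally, $\Phi_s$ is nonnegative, and it is at least $1$ whenever $|E(H_s)|\ge T^2$. The probability of this event is therefore at most $\Exp[\Phi_s]$. The bound holds for every $P$, and hence also without conditioning. \qed
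\end{proof}

\section{Greedy MIS in the Congested Clique Model}\label{sec:alg}

\subsection{Algorithm}

Algorithm~2 draws a random order, in the same way as \cite{k18,ggkmr18}, and then applies Equation~\ref{eqn:block} to one block after another. There are $r:=\lceil\log\log\Delta\rceil+1$ blocks, and block $j$ ends at position $k_j$, where
\[
k_0:=0,\qquad
k_1:=\left\lceil\max\left\{\sqrt n,\frac n\Delta\right\}\right\rceil,\qquad
k_{j+1}:=\min\left\{n,\left\lfloor2\sqrt{nk_j}\right\rfloor\right\}\quad(j\ge1).
\]
We fix $C:=13$ and make no attempt to optimize constants.

\begin{figure}[!ht]
\normalsize
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} a graph $G=(V,E)$ on $n$ vertices
\begin{enumerate}
\item \textbf{Draw the order.}

Every vertex broadcasts its ID and degree, and computes $\Delta$, $r$ and $k_1,\dots,k_r$. The vertex of least ID draws a uniformly random ordering $v_1,\dots,v_n$ and sends each vertex its position. Every vertex broadcasts its position and sets $I\gets\emptyset$.

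\medskip
\item \textbf{Run Greedy block by block.}

\textbf{for} $j\gets1,\dots,r$ \textbf{do}
\begin{enumerate}
\item Every vertex checks whether it belongs to $W:=\{v_1,\dots,v_{k_j}\}\setminus\Gamma_G[I]$.
\item Apply Lemma~\ref{lem:routing} with $b=C^2$. If $G[W]$ has more than $C^2n$ edges, all vertices report failure and stop. Otherwise, all vertices learn $G[W]$.
\item Every vertex locally sets $I\gets I\cup\Greedy(G[W])$.
\end{enumerate}
\textbf{end for}

Output $I$.
\end{enumerate}
}}
\begin{center}
\textbf{Algorithm 2.} Complete simulation of \Greedy{} in the \CC{} model.
\end{center}
\end{figure}

All vertices hold the same set $I$ at all times. Since each vertex also knows its own neighbors, Step~2(a) needs no communication.

\subsection{Analysis}

We first check that the blocks exhaust the order.

\begin{lemma}\label{lem:schedule}
We have $\sqrt n\le k_1\le k_2\le\dots\le k_r=n$.
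\end{lemma}
\begin{proof}
By definition, $k_1\ge\sqrt n$ and $k_j\le n$ for all $j$. As $\lfloor2x\rfloor\ge x$ for $x\ge1$, we get $k_{j+1}\ge\sqrt{nk_j}\ge k_j$ for $j\ge1$. Hence $n/k_{j+1}\le\sqrt{n/k_j}$, and $n/k_1\le\Delta$ yields $n/k_j\le\Delta^{2/2^{j}}$. Since $2^{r-1}\ge\log\Delta$, it follows that $n/k_{r-1}\le4$. Thus $2\sqrt{nk_{r-1}}\ge n$ and $k_r=n$. \qed
\end{proof}

Next, we check that every block is sparse enough for Step~2(b). The graphs in the following lemma are defined by the sequential algorithm, whether or not Algorithm~2 stops early.

\begin{lemma}\label{lem:blocks}
With probability at least $1-e^{-\frac32n^{1/4}}\ge1-\frac1n$, each of the graphs $G_{k_{j-1},k_j}$, $1\le j\le r$, has at most $C^2n$ edges.
\end{lemma}
\begin{proof}
The first graph always has at most $n$ edges. Indeed, if $\Delta\ge\sqrt n$, then $k_1=\lceil\sqrt n\rceil$ and $\binom{k_1}{2}\le n$. Otherwise, $k_1=\lceil n/\Delta\rceil$ and there are at most $k_1\Delta/2\le(n+\Delta)/2\le n$ edges.

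For $j\ge2$, apply Lemma~\ref{lem:sparsity} with $s=k_{j-1}\ge\sqrt n$, $t=k_j\le2\sqrt{ns}$ and $T=C\sqrt n$:
\[
\Pr\left[\,|E(G_{s,t})|\ge C^2n\,\right]
\le\exp\left(\frac{2\sqrt s}{C}-\frac{C\sqrt s}{4}\right)
\le e^{-3\sqrt s}\le e^{-3n^{1/4}}.
\]
There are $r-1\le n$ such indices $j$. From $\ln x\le x/e$ with $x=n^{1/4}$, we get $n\le e^{\frac32n^{1/4}}$. By the union bound, the probability that some block has too many edges is at most $n\,e^{-3n^{1/4}}\le e^{-\frac32n^{1/4}}\le\frac1n$. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main} (restated)} {\em
Algorithm~2 always stops within $\Order(\log\log\Delta)$ rounds of the \CC{} model. With probability at least $1-e^{-\frac32n^{1/4}}\ge1-\frac1n$, it outputs a maximal independent set of $G$.}

\begin{proof}
Step~1 takes three rounds. By Lemma~\ref{lem:routing}, each iteration of Step~2 takes at most $C^2+3$ rounds. Every execution thus ends within $3+(C^2+3)r=\Order(\log\log\Delta)$ rounds.

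If iteration $j$ starts with $I=I_{k_{j-1}}$, as the first one does, then $G[W]=G_{k_{j-1},k_j}$. Unless this graph has more than $C^2n$ edges, the iteration ends with $I=I_{k_j}$, by Equation~\ref{eqn:block}. By induction, on the event of Lemma~\ref{lem:blocks} no failure is reported and the output is $I_{k_r}$. By Lemma~\ref{lem:schedule}, this is $I_n$, the maximal independent set computed by Algorithm~1. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Counting residual edges instead of bounding residual degrees shows that, with high probability, random order \Greedy{} can be run to its end in $\Order(\log\log\Delta)$ blocks of $\Order(n)$ edges each. This removes the low-degree stage from the \CC{} algorithms of \cite{k18,ggkmr18}.

The simulation makes only $\Order(n)$ edges public per block, although the model carries $\Theta(n^2)$ different messages per round. The streaming lower bound of \cite{akns24} suggests that a faster algorithm for general graphs would have to make better use of this capacity. Can the random order \Greedy{} MIS be computed in $o(\log\log n)$ rounds on all graphs?

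\end{document}
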